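# Relapse and Stalling in Multi-Turn Iterative Preference Learning with Random Tools

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn direct preference optimization (M-DPO) masks the messages returned by a tool and is applied repeatedly, with each model serving as the reference for the next. A single round is known to be biased when the tool is random. We ask whether iteration removes this bias, and show that it does not, even with unlimited data, unrestricted policies and exact minimization. For generic utilities, the iterates can converge only to a policy that never receives a random observation. This holds for every KL coefficient, for the DPO, IPO and SLiC losses, and under mixture sampling. If the utility of the optimal policy is random, the regret is linear, and we compute the relapse that follows a nearly optimal round. Final result checking leads to a different failure. On a two-turn task with one coin flip and $k$ wrong answers, a constant gain in accuracy takes $\Theta(e^{(k-1)/\eta})$ rounds, where $\eta$ is the KL coefficient. Both failures disappear if a calibrated prediction of the tool's messages enters the loss with a large enough weight.

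## 1. Introduction

Large language models are increasingly trained on transcripts that interleave their own actions with messages from external tools. Xiong et al. (2024) proposed a simple recipe for this setting. One masks the external messages, applies the DPO loss to the remaining tokens, and repeats with the latest model as the reference. If the tool is deterministic, each round is a mirror descent step on the expected utility. If it is random, they observe that a martingale term, their term $(C)$, biases the loss, and they bound this term by its conditional variances.

A biased step need not prevent convergence. Indeed, with a binary utility, the gradient of the on-policy M-DPO loss at the reference is a negative multiple of the gradient of accuracy, whatever the tool does. This raises a natural question: *does iterating M-DPO wash out its bias?*

We show that it does not. Suppose that one trajectory loses to another only because of an unlucky observation. Since the observation is masked, the model can fit this label only by lowering the probability of its own actions, including good ones. The probability removed must go somewhere, and the cheapest destination is an action that rarely appears in the data. Successful training makes bad actions rare, so it keeps creating such destinations.

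Our results are as follows.

- **Non-convergence (Theorem 1).** Under a mild condition on ties, any limit of the iterates has constant utility.
- **Relapse (Theorem 2).** If the optimum is unique and has random utility, one of any two consecutive iterates is $\Omega(1/(1+\eta))$-suboptimal. We determine the update near the optimum exactly.
- **Stalling (Theorem 3).** With a binary utility, one coin flip can change the number of rounds from a constant to an exponential in the number of wrong answers. The upper and lower bounds match.
- **A repair (Theorem 4).** Giving observation tokens a large weight, in place of weight zero, restores bounded regret.

### 1.1 Problem Formulation

We fix one prompt $x$, since the losses below separate across prompts. At step $h\le H$, the agent sees the history $s_h=(x,a_1,o_1,\dots,o_{h-1})$ and chooses $a_h$ from a finite set that may depend on $s_h$. If $h<H$, the tool returns $o_h\sim\mathbb P(\cdot|s_h,a_h)$. There are finitely many observations, and we discard those of probability zero. We call $s_H$ a *final state* and $a_H$ an *answer*. The trajectory $\tau=(s_H,a_H)$ has utility $u(\tau)\in[0,B]$.

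Write $\pi(\tau)=\prod_h\pi(a_h|s_h)$ and $\mathbb P(\tau)=\prod_{h<H}\mathbb P(o_h|s_h,a_h)$. The law of the trajectory is $d^\pi(\tau)=\pi(\tau)\mathbb P(\tau)$. Given $\eta>0$ and a reference policy of full support, the masked implicit reward is
$$r_\pi(\tau)=\eta\log\frac{\pi(\tau)}{\pi_{\rm ref}(\tau)}.$$

**Definition 1 (Population loss).** Draw $\tau,\tau'$ independently from a law $\mu$, and write $\Delta f=f(\tau)-f(\tau')$. Under the Bradley–Terry model, $\tau$ wins with probability $\sigma(\Delta u)$, where $\sigma$ is the sigmoid. The loss is
$$\mathcal L(\pi)=\mathbb E\big[\sigma(\Delta u)\,\ell(\Delta r_\pi)+\sigma(-\Delta u)\,\ell(-\Delta r_\pi)\big].\tag{1}$$
We call $\ell$ *admissible* if it is continuous and nonnegative, has derivative $\ell'(0)<0$ at zero, and satisfies $c|y|^\nu\le\ell(y)+\ell(-y)\le C(1+|y|^\nu)$ for some $\nu\ge1$ and $c,C>0$.

M-DPO uses the logistic loss $\ell=-\log\sigma$ (Rafailov et al., 2023). It is admissible, as are the squared loss of IPO (Azar et al., 2023) and the hinge loss of SLiC (Zhao et al., 2023).

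If $\mu$ has full support, then (1) has a minimizer among policies of full support. Indeed, on a sublevel set all differences $\Delta r_\pi$ are bounded, and $\mathbb E_{\rm ref}\,e^{r_\pi/\eta}=1$ then bounds $r_\pi$ itself.

**Definition 2 (Iterative training).** Start from policies $\pi_{-1},\pi_0$ of full support, and write $d_t=d^{\pi_t}$. In round $t\ge0$, let $\pi_{t+1}$ be any minimizer of (1) with
$$\pi_{\rm ref}=\pi_t,\qquad \mu=\mu_t:=\alpha d_t+(1-\alpha)d_{t-1},\qquad\alpha\in(0,1].$$

On-policy sampling is $\alpha=1$. The mixture sampling of Xiong et al. (2024) corresponds to $\alpha=2/3$. We measure performance by
$$\operatorname{gap}(\pi)=\max_{\pi'}\mathbb E_{\pi'}u-\mathbb E_\pi u,\qquad \operatorname{Reg}(T)=\sum_{t<T}\operatorname{gap}(\pi_t).$$

**Definition 3 (Random optimum).** The environment has a *random optimum* if all policies of gap zero have the same law $d^{\rm opt}$, and $u$ is not constant on its support.

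**Notations.** A *node* is a state or a state-action pair. We put $p_{\min}=\min_\tau\mathbb P(\tau)$, and $g_{\min}$ is the smallest positive gap of a deterministic policy. Unless stated otherwise, $c,C>0$ depend only on $B$ and $\eta$, and may change from line to line.

### 1.2 Related Work

**Direct preference learning in MDPs.** The derivations of Rafailov et al. (2024) and Xiong et al. (2024) are exact for deterministic transitions. For random tools, the latter identify the bias and suggest a value network. Zhang (2026) notes that the Gibbs tilt of the trajectory law may then be unattainable by any policy. We study what the uncorrected algorithm does over many rounds.

**Dynamics of iterative DPO.** Kim et al. (2026) prove fast convergence of on-policy DPO in the single-turn setting. The closest negative result we know is that of Chen et al. (2026), who show that single-turn iterative IPO and DPO can oscillate under a Condorcet cycle. Our preferences are exactly Bradley–Terry, and our non-convergence result holds for generic utilities.

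**Misspecification and likelihood displacement.** That DPO can move probability to responses outside its data is known from Xu et al. (2024) and Song et al. (2024), and Lemma B.2 uses their idea. Razin et al. (2024) and Deng et al. (2025) explain falling likelihoods through similar embeddings, the latter for tool-using agents. Gopalan et al. (2025) view DPO as a KL projection, as we do in Lemma B.1, and derive failures from a restricted parametric class. Theorems 1 and 3 involve no missing support, shared embeddings or restricted class.

**Risk-sensitive backups.** The recursion in Section 2.4 is known. For $\kappa=\eta$ it is the optimistic backup of control as inference (Levine, 2018), and its iteration is a form of reward-weighted regression, whose convergence was proved by Štrupl et al. (2022). Versions with two temperatures appear in Grau-Moya et al. (2016). Our contribution there is the link to token weights and the resulting error bounds.

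## 2. Analysis of the Algorithms

We first describe a single round, then turn to the iteration and its repair. All proofs are in Appendix A.

### 2.1 Planning with a Fixed Reference: Optimality Condition

Given an operation $\mathsf M$ that aggregates over observations, put $V(\tau)=u(\tau)$ and define backwards
$$V(s)=\eta\log\sum_a\pi_{\rm ref}(a|s)e^{V(s,a)/\eta},\qquad V(s,a)=\mathsf M_o\big[V(s,a,o)\big].\tag{2}$$
The associated Gibbs policy is $\pi_{\rm ref}(a|s)e^{(V(s,a)-V(s))/\eta}$. When $\mathsf M$ is the expectation, this gives the values $V^*$ and the maximizer $\pi^*$ of $J(\pi)=\mathbb E_\pi[u-r_\pi]$ (Xiong et al., 2024, Proposition 1).

Let $\bar V$ be the root value when $\mathsf M$ is the **maximum**. We measure the availability of rare answers by
$$\varepsilon=\mathbb E_{\rm ref}\Big[\min_a\pi_{\rm ref}(a|s_H)\Big].$$

**Proposition 1.** *Use the logistic loss with $\mu=d^{\pi_{\rm ref}}$, and suppose $\varepsilon\le1/2$. Every minimizer $\hat\pi$ satisfies*
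$$\mathbb E_{\rm ref}\min\big\{1,\,|r_{\hat\pi}-u+\bar V|\big\}^2\le \frac{C\,\varepsilon\log(1/\varepsilon)}{p_{\min}}.$$

For small $\varepsilon$, M-DPO therefore multiplies the probability of a typical trajectory by about $e^{(u-\bar V)/\eta}$. The normalization is the one appropriate to the luckiest possible tool. The remaining mass, about $1-\mathbb E_{\rm ref}\,e^{(u-\bar V)/\eta}$, goes to trajectories that the reference almost never produces.

### 2.2 Learning with Online Iterative Training: Non-Convergence

The next result assumes nothing about rare answers, because a convergent run would create them itself.

**Theorem 1.** *Suppose that every final state has two answers of different utility. Fix any admissible loss, any $\eta>0$ and any $\alpha\in(0,1]$.*

1. *If $d_t$ converges, then $u$ is constant on the support of its limit.*
2. *If the environment has a random optimum, then $\inf_{t\ge1}\max_{t-2\le j\le t+1}\operatorname{gap}(\pi_j)>0$. In particular, $\operatorname{Reg}(T)=\Omega(T)$.*

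Suppose that every final state has at least two answers. For $u$ outside finitely many hyperplanes, all trajectories have different utilities and the optimal law is unique. A limit must then be concentrated on a single trajectory. If random observations cannot be avoided, the iterates have no limit at all.

For M-DPO, we can quantify what happens near the optimum.

**Theorem 2.** *Suppose that every final state has at least two answers and that the optimum is random. Let $S$ be the support of $d^{\rm opt}$, and let $\tau_{\max}\in S$ attain $u_{\max}=\max_S u$. Use the logistic loss, and let $\hat\pi$ be any minimizer with $\mu=d^{\pi_{\rm ref}}$.*

1. *There is $c_0>0$, depending only on the environment, such that for every $\eta$ and $\pi_{\rm ref}$,*
$$\operatorname{gap}(\pi_{\rm ref})+\operatorname{gap}(\hat\pi)\ge\frac{c_0}{1+\eta}.$$
2. *For fixed $\eta$, as $\operatorname{gap}(\pi_{\rm ref})\to0$,*
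$$\hat\pi(\tau)\to e^{(u(\tau)-u_{\max})/\eta}\qquad\text{for all }\tau\in S.$$
3. *If instead $\mu$ has support exactly $S$, then every stationary point $\pi$ of full support satisfies $\pi(\tau)\le e^{(u(\tau)-u_{\max})/\eta}/\pi_{\rm ref}(\tau_{\max})$ on $S$.*

An optimal policy has $\pi(\tau)=1$ on $S$, so part 2 describes a relapse. Part 3 shows that once mistakes have disappeared from the data, the relapse no longer depends on global optimization.

**Example 1.** A search returns either a good document, after which the best answer has utility $1$, or a poor one, after which the best answer has utility $1/2$. Take $\eta=0.1$ and a reference sufficiently close to optimal. The next model gives the best answer to the poor document with probability about $e^{-5}<1\%$. This limit is the same however rarely the good document appears. It is therefore not controlled by the variance of term $(C)$.

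### 2.3 Learning with Final Result Checking: Exponential Stalling

With a binary utility, the optimal policy may always be correct, and then Theorems 1 and 2 do not exclude convergence to it. Progress can still be exponentially slow.

**Example 2 (One coin flip).** Let $H=2$, with a single first action. With probability $1/2$ the tool solves the problem, and the only available answer is correct. Otherwise the agent chooses among answers $0,1,\dots,k$, of which only $0$ is correct. Correct answers have utility $B$ and wrong ones have utility $0$. At the second of these states, $\pi_0$ gives probability $1/2$ to answer $0$ and $1/(2k)$ to each wrong answer.

**Theorem 3.** *Run on-policy M-DPO on Example 2. Let $T_k$ be the first $t$ at which $\pi_t$ gives answer $0$ probability at least $3/4$. For all $k\ge k_0(B,\eta)$ and every choice of minimizers,*
$$c\,e^{(k-1)B/\eta}\le T_k\le C\,e^{(k-1)B/\eta}.$$

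If the coin were part of the prompt, each round would multiply the odds of answer $0$ by $e^{B/\eta}$. Then $\lceil(\eta/B)\log3\rceil$ rounds would suffice for every $k$.

The proof identifies the mechanism. Each round shrinks $k-1$ wrong answers by a factor of about $e^{-B/\eta}$ and gives almost all the released mass to the remaining wrong answer, which is one of the rarest. The wrong answers thus pass the mass among themselves. The correct answer gains only an amount comparable to the smallest of their probabilities.

### 2.4 Weighting the Observations: A Convergent Algorithm

The failures arise because the implicit reward has no term that can account for luck. Let the model also predict observations, through a kernel $\hat{\mathbb P}$ with the same support as $\mathbb P$. For $\kappa>0$, replace $r_\pi$ in (1) by
$$r_\pi(\tau)+\kappa\sum_{h<H}\log\frac{\hat{\mathbb P}(o_h|s_h,a_h)}{\mathbb P(o_h|s_h,a_h)},\tag{3}$$
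and minimize over $\pi$ and $\hat{\mathbb P}$. Masking corresponds to $\kappa=0$. Unmasked DPO, with a reference that predicts the tool's distribution correctly, corresponds to $\kappa=\eta$.

**Theorem 4.** *Use the logistic loss with (3) and any $\mu$ of full support. The minimizing policy $\pi^\kappa$ is unique. It is the Gibbs policy of (2) with $\mathsf M[V]=\kappa\log\mathbb E\,e^{V/\kappa}$.*

1. *If $\kappa\ge B$, then $J(\pi^*)-J(\pi^\kappa)\le B^4/(\eta\kappa^2)$, for every horizon.*
2. *Let $\kappa\ge\eta$, and iterate with $\pi_{\rm ref}=\pi_t$, keeping $\mathbb P$ in the denominator of (3). Then $\limsup_t\operatorname{gap}(\pi_t)\le B^2/(8\kappa)$. Moreover, $\sup_T\operatorname{Reg}(T)<\infty$ if $u$ takes only two values or if $\kappa>B^2/(8g_{\min})$.*

On Example 2, this algorithm needs only $\lceil(\eta/B)\log3\rceil$ rounds.

## 3. Conclusion, Limitation, and Future Research Direction

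Iteration does not remove the bias of M-DPO under a random tool. The weight on observation tokens selects a Bellman backup. The correct backup appears as this weight tends to infinity, while masking lies at the opposite extreme.

Our analysis uses tabular policies, exact Bradley–Terry label probabilities and fresh data in each round. Apart from Theorem 2(3), it concerns global minimizers of a loss that need not be convex. It does not cover early stopping, hard labels or replay of all past data. We report no experiments, and our results do not conflict with those of Xiong et al. (2024), whose interpreter is deterministic.

The repair assumes a calibrated model of the tool. Its tolerance to calibration error remains open, as does the question of whether replay alone prevents the relapse.

## References

- M. G. Azar et al. (2023). A general theoretical paradigm to understand learning from human preferences. arXiv:2310.12036.
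- Y. Chen, Y. He, M. I. Jordan, F. Yao (2026). How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180.
- W. Deng et al. (2025). On group relative policy optimization collapse in agent search: The lazy likelihood-displacement. arXiv:2512.04220.
- A. Gopalan, S. Ray Chowdhury, D. Banerjee (2025). Why DPO is a misspecified estimator and how to fix it. arXiv:2510.20413.
- J. Grau-Moya, F. Leibfried, T. Genewein, D. A. Braun (2016). Planning with information-processing constraints and model uncertainty in Markov decision processes. ECML PKDD.
- J. Kim, J. Yun, J. D. Lee, K.-S. Jun (2026). Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.
- S. Levine (2018). Reinforcement learning and control as probabilistic inference. arXiv:1805.00909.
- R. Rafailov et al. (2023). Direct preference optimization. arXiv:2305.18290.
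- R. Rafailov, J. Hejna, R. Park, C. Finn (2024). From $r$ to $Q^*$. arXiv:2404.12358.
- N. Razin et al. (2024). Unintentional unalignment: Likelihood displacement in direct preference optimization. arXiv:2410.08847.
- Y. Song et al. (2024). The importance of online data: Understanding preference fine-tuning via coverage. NeurIPS.
- M. Štrupl et al. (2022). Reward-weighted regression converges to a global optimum. AAAI.
- W. Xiong et al. (2024). Building math agents with multi-turn iterative preference learning. arXiv:2409.02392.
- S. Xu et al. (2024). Is DPO superior to PPO for LLM alignment? A comprehensive study. ICML.
- Y. Zhang (2026). On KL-regularized policy optimization. arXiv:2610.08963.
- Y. Zhao et al. (2023). SLiC-HF: Sequence likelihood calibration with human feedback. arXiv:2305.10425.

## Appendix A. Omitted Theoretical Proofs

The proofs use four short lemmas from Appendix B. For the logistic loss, $\mathcal E(\pi)$ denotes $\mathcal L(\pi)$ minus the value of (1) with $u$ in place of $r_\pi$. We also put
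$$\rho(\tau)=\mathbb E_{\tau'\sim\mu}\big[\sigma(\Delta r_\pi)-\sigma(\Delta u)\big],\qquad G(v)=\sum_{\tau\text{ through }v}\mu(\tau)\rho(\tau)$$
for each trajectory $\tau$ and node $v$.

### A.1 Proof of Proposition 1

A *script* $\omega$ assigns one possible observation to every non-final state-action pair. Write $\tau\in\omega$ if all observations in $\tau$ follow the script. Every policy satisfies $\sum_{\tau\in\omega}\pi(\tau)=1$. Backward induction in (2) gives
$$e^{\bar V/\eta}=\max_\omega\sum_{\tau\in\omega}\pi_{\rm ref}(\tau)e^{u(\tau)/\eta}\ge1.\tag{4}$$

Put $\xi^2=\varepsilon\log(1/\varepsilon)$ and $f=r_{\hat\pi}-u$. We may assume that $\xi/\sqrt{p_{\min}}$ is below a small constant, since otherwise the claim is trivial. Lemmas B.1 and B.2 give $\mathbb E\min\{1,|\Delta f|\}^2\le C\xi^2$. Fixing a suitable $\tau'$ and setting $z=f(\tau')$, we obtain
$$\mathbb E_\mu\delta^2\le C\xi^2,\qquad\text{where }\delta=\min\{1,|f-z|\}.$$
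It remains to show that $|z+\bar V|\le C\xi/\sqrt{p_{\min}}$.

*Upper bound on $z$.* Let $\omega$ attain (4). By Cauchy–Schwarz and $\pi_{\rm ref}(\tau)\le\mu(\tau)/p_{\min}$, we have $\sum_{\tau\in\omega}\pi_{\rm ref}(\tau)\delta(\tau)\le C\xi/\sqrt{p_{\min}}$. Since $e^{(f-z)/\eta}\ge1-\max\{1,1/\eta\}\delta$,
$$1=\sum_{\tau\in\omega}\pi_{\rm ref}(\tau)e^{(u(\tau)+f(\tau))/\eta}\ge e^{(z+\bar V)/\eta}\Big(1-\frac{C\xi}{\sqrt{p_{\min}}}\Big).$$

*Lower bound on $z$.* By Lemma B.3, $G$ vanishes at the root, and $G(s)\le0$ implies $G(s,a)\le0$ for every $a$. At a non-final pair, $G(s,a)=\sum_oG(s,a,o)$, so some observation then has $G(s,a,o)\le0$. Choosing such observations from the root downwards produces a script $\omega$ with $\rho(\tau)\le0$ for all $\tau\in\omega$.

By (9), $f\le z+C\xi$ on $\omega$. Hence
$$1=\sum_{\tau\in\omega}\hat\pi(\tau)\le e^{(z+C\xi+\bar V)/\eta},$$
so $z+\bar V\ge-C\xi$. ∎

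### A.2 Proof of Theorem 1

We prove the following claim. *If $d_{t-2},d_{t-1},d_t,d_{t+1}$ all converge to the same law $\bar d$ along a sequence of times $t$, then $u$ is constant on $S=\operatorname{supp}\bar d$.*

Part 1 is immediate from the claim. If part 2 failed, Lemma B.4 would give such a sequence with $\bar d=d^{\rm opt}$, contradicting Definition 3. Below, all limits are along the sequence, constants are independent of $t$, and $\mathcal L_j$ is the loss of round $j$.

*Step 1: trajectories outside $S$ are negligible.* For $j\in\{t-1,t\}$, we have $\mu_j\to\bar d$. The fitted implicit reward $\eta\log(d_{j+1}/d_j)$ tends to zero on $S$. Pairs in $S\times S$ therefore contribute $\ell(0)+o(1)$ to $\mathcal L_j(\pi_{j+1})$.

All contributions are nonnegative, and $\mathcal L_j(\pi_{j+1})\le\mathcal L_j(\pi_j)=\ell(0)$. Thus
$$\mathcal L_j(\pi_{j+1})\to\ell(0),\tag{5}$$
and every other pair contributes $o(1)$.

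Take $j=t-1$, and pair $\tau\notin S$ with a fixed element of $S$. The integrand of (1) is at least $c\,\sigma(-B)|\Delta r_\pi|^\nu$, and $\mu_{t-1}\ge\alpha d_{t-1}$. It follows that
$$d_{t-1}(\tau)\,\Big|\log\frac{d_t(\tau)}{d_{t-1}(\tau)}\Big|^\nu\to0.$$
Since $y|\log y|^\nu\to0$ as $y\to0$, we conclude that
$$\mu_t(\tau)\big(1+|\log d_t(\tau)|^\nu\big)\to0\qquad(\tau\notin S).\tag{6}$$

*Step 2: a competitor.* Suppose that $u$ is not constant on $S$. Let $\tau_0=(s,a)$ minimize $u$ on $S$, and choose $\tau_1=(s,a')$ with $u(\tau_1)\ne u(\tau_0)$. For fixed $y\in(0,1)$, obtain $\pi'$ from $\pi_t$ by moving a fraction $y$ of $\pi_t(a|s)$ to $a'$.

On $S$, the implicit reward of $\pi'$ converges to the function $f_y$ given by
$$f_y(\tau_0)=\eta\log(1-y),\qquad f_y(\tau_1)=\eta\log\Big(1+y\frac{\bar d(\tau_0)}{\bar d(\tau_1)}\Big)\ \text{ if }\tau_1\in S,$$
and $f_y=0$ elsewhere. Since $(1-y)d_t\le d^{\pi'}\le1$, we have $|r_{\pi'}|\le C(1+|\log d_t|)$ everywhere. By (6) and the upper growth bound on $\ell$, pairs outside $S\times S$ contribute $o(1)$. Hence $\mathcal L_t(\pi')\to\Lambda(y)$, where $\Lambda(y)$ is (1) with $\mu=\bar d$ and implicit reward $f_y$.

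*Step 3: the competitor has smaller loss.* Put $b(\tau)=\mathbb E_{\tau'\sim\bar d}[2\sigma(\Delta u)-1]$. This is a strictly increasing function of $u(\tau)$ with mean zero under $\bar d$. Therefore $b(\tau_0)<0$, and $b(\tau_1)>b(\tau_0)$ if $\tau_1\in S$. Now $\Lambda(0)=\ell(0)$, and
$$\Lambda'(0)=2\eta\,\ell'(0)\,\bar d(\tau_0)\big(b(\tau_1)\mathbf 1\{\tau_1\in S\}-b(\tau_0)\big)<0.$$
So $\Lambda(y)<\ell(0)$ for small $y$. This contradicts (5) and the minimality of $\pi_{t+1}$. ∎

### A.3 Proof of Theorem 2

By Lemma B.4, $d^{\rm opt}$ is the law of a deterministic policy. Every final state therefore has an answer outside $S$, and
$$\varepsilon\le d^{\pi_{\rm ref}}(S^c)\le\operatorname{gap}(\pi_{\rm ref})/g_{\min}.$$

*Part 1.* Here constants depend only on the environment. Suppose both gaps are at most $\zeta/(1+\eta)$, with $\zeta$ small. By Lemma B.4, both laws are within $C\zeta/(1+\eta)$ of $d^{\rm opt}$, so $|r_{\hat\pi}|\le C\zeta$ on $S$. Two elements of $S$ have different utilities. Lemma B.1 then bounds $\mathcal E(\hat\pi)$ below by a positive constant independent of $\eta$ and $\zeta$.

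On the other hand, both $\varepsilon$ and $\eta\varepsilon$ are at most $\zeta/g_{\min}$. Lemma B.2 gives $\mathcal E(\hat\pi)\le C\zeta\log(1/\zeta)$, a contradiction for small $\zeta$.

*Part 2.* As the gap tends to zero, $\pi_{\rm ref}(\tau)=d^{\pi_{\rm ref}}(\tau)/\mathbb P(\tau)\to\mathbf 1\{\tau\in S\}$. Every script contains exactly one element of $S$, and every element of $S$ lies in some script. So (4) gives $\bar V\to u_{\max}$. Since $\varepsilon\to0$, Proposition 1 gives $r_{\hat\pi}\to u-u_{\max}$ on $S$, as required.

*Part 3.* At each final state $s$, an answer $a$ outside $S$ has $0=G(s,a)=\pi(a|s)G(s)$, by Lemma B.3. Thus $G(s)=0$, and so $\rho=0$ on $S$.

At a maximizer of $r_\pi-u$ over $S$, every term in the definition of $\rho$ is nonnegative. All these terms must vanish, so $r_\pi-u$ is constant on $S$. Consequently
$$\pi(\tau)=\frac{\pi_{\rm ref}(\tau)\,\pi(\tau_{\max})}{\pi_{\rm ref}(\tau_{\max})}\,e^{(u(\tau)-u_{\max})/\eta}\qquad(\tau\in S),$$
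and the numerator is at most one. ∎

### A.4 Proof of Theorem 3

Put $\theta=e^{-B/\eta}$. We first describe one round. Let $p_0,\dots,p_k$ be the reference probabilities of the answers, let $p'_0,\dots,p'_k$ be those of a minimizer, and put $w_a=p'_a/p_a$. In this subsection, $\varepsilon=\min_{i\ge1}p_i$. No constant depends on $k$.

**Lemma A.1.** *There is $\varepsilon_0(B,\eta)>0$ with the following property. If $p_0\in[1/2,3/4]$ and $\varepsilon\le\varepsilon_0$, then there is a wrong answer $j$ such that*
$$c\varepsilon\le\log w_0\le C\varepsilon,\qquad w_j\ge c/\varepsilon,\qquad|\log(w_i/\theta)|\le C\varepsilon\quad(i\notin\{0,j\}).$$

*Proof.* Denote the lucky trajectory by $*$ and the others by their answers. Write $r$ for the minimizer's implicit reward, and put $e=r-u+B$. Then
$$e_*=0,\qquad e_0=\eta\log w_0,\qquad e_i=\eta\log(w_i/\theta)\quad(i\ge1).$$
Let $\xi^2=\varepsilon\log(1/\varepsilon)$. Apply the construction of Lemma B.2 at the unlucky state only, noting that $e_*=0$ for every policy. It shows that the minimum of $\mathcal E$ is at most $C\xi^2$. Keeping only the pairs $(*,a)$ in Lemma B.1, we get
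$$\sum_ap_a\min\{e_a^2,|e_a|\}\le C\xi^2.\tag{7}$$
In particular, (9) applies with $z=-B$ and $\mathbb E_\mu\delta\le C\xi$. Lemma B.3 gives
$$\rho_a=\gamma w_a,\qquad\text{where }\gamma=-\rho_*\text{ and }|\gamma|\le C\xi.\tag{8}$$

*Step 1: some wrong answer grows greatly.* Call $a$ *large* if $w_a>\xi^{-1/2}$. Large answers have total reference mass at most $\xi^{1/2}$, and answer $0$ is not large.

If $a$ is not large, then (8) and (9) give $|e_a|\le C\xi^{1/2}$. The new mass of all such answers is therefore at most
$$\big(p_0+\theta(1-p_0)\big)(1+C\xi^{1/2})\le1-c.$$
So the large answers have new mass at least $c$. Each has $e_a\ge1$, and hence $\rho_a\ge c$ by (9).

*Step 2: only one answer is large.* Suppose $i\ne j$ are both large, and move mass $y$ from $j$ to $i$. For $a\in\{i,j\}$, the derivatives at $y=0$ satisfy $\dot r_a^2=\eta^2/p_a'^2$ and $\ddot r_a=-\eta/p_a'^2$. Using $(\Delta\dot r)^2\le2\dot r(\tau)^2+2\dot r(\tau')^2$, we find
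$$\ddot{\mathcal E}=2\,\mathbb E_\mu[\rho\,\ddot r]+\mathbb E\big[\sigma'(\Delta r)(\Delta\dot r)^2\big]\le\sum_{a\in\{i,j\}}\frac{\eta p_a}{p_a'^2}\Big(-\rho_a+2\eta\,\mathbb E_{\tau'}\sigma'\big(r_a-r(\tau')\big)\Big).$$
Here $r_a\ge\frac\eta2\log(1/\xi)$, while $r(\tau')\le1$ except with probability at most $\xi^{1/2}$. The last expectation thus tends to zero with $\varepsilon$, uniformly in $k$. So $\ddot{\mathcal E}<0$ for small $\varepsilon_0$, which is impossible at a minimizer.

*Step 3: the estimates.* Let $j$ be the large answer, so that $p'_j\ge c$. By (7), $p_je_j\le C\xi^2$. This first gives $p_j\le C\xi^2$, hence $e_j\ge c\log(1/\varepsilon)$, and then $\varepsilon\le p_j\le C\varepsilon$. Thus $c/\varepsilon\le w_j\le1/\varepsilon$, and $\gamma=\rho_j/w_j\in[c\varepsilon,C\varepsilon]$.

Since $0$ and $*$ have the same utility,
$$\gamma(w_0+1)=\rho_0-\rho_*=\mathbb E_{\tau'}\big[\sigma(e_0-r(\tau'))-\sigma(-r(\tau'))\big].$$
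The right side is $e_0$ times a number in $[c,1/4]$, because $|e_0|\le1$ and $\tau'=*$ has probability $1/2$. As $w_0\le2$, we get $c\varepsilon\le e_0\le C\varepsilon$.

Finally, let $a\ne j$ maximize $|e_a|$, and consider the terms of $\operatorname{sgn}(e_a)\rho_a$. All terms with $\tau'\ne j$ are nonnegative. The term $\tau'=*$ contributes at least $c|e_a|$, and the term $\tau'=j$ contributes at least $-p_j$. Hence $c|e_a|\le\gamma w_a+p_j\le C\varepsilon$. ∎

*Proof of Theorem 3.* Let $q_t$ be the probability of answer $0$ under $\pi_t$, and $\varepsilon_t$ that of the rarest wrong answer. Suppose that Lemma A.1 applied in all rounds before $t$. Then $q_t\ge1/2$, and
$$\sum_{n<t}\varepsilon_n\le C\log(q_t/q_0)\le C.$$
Some wrong answer was not the exceptional answer $j$ in any of the last $\min\{t,k-1\}$ rounds. At the start of those rounds, its probability was $1/(2k)$ if $t\le k-1$, and at most one otherwise. Lemma A.1 and the bound on $\sum_n\varepsilon_n$ give
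$$\varepsilon_t\le C\big(\theta^t/k+\theta^{k-1}\big).$$
For large $k$ this is below $\varepsilon_0$. By induction, the lemma applies in every round $t<T_k$.

If $T_k$ is finite, then
$$\log\tfrac32\le C\sum_{t<T_k}\varepsilon_t\le C/k+C\,T_k\,\theta^{k-1}.$$
This proves the lower bound for large $k$.

For the upper bound, let $\Phi_t\ge0$ be the sum of $\log(1/p_i)$ over the wrong answers at time $t$, so that $\Phi_0=k\log(2k)$. Since $k\varepsilon_t\le1$, Lemma A.1 gives
$$\Phi_{t+1}-\Phi_t\le(k-1)\big(\log(1/\theta)+C\varepsilon_t\big)+\log(\varepsilon_t/c)\le\log\big(C\varepsilon_t\,\theta^{-(k-1)}\big).$$
Take any integer $T$ with $k\log(2k)\le T\le T_k$. Such integers exist for large $k$, by the lower bound. Summing over $t<T$ shows that the geometric mean of $\varepsilon_0,\dots,\varepsilon_{T-1}$ is at least $c\,\theta^{k-1}$. Therefore
$$C\ge\sum_{t<T}\varepsilon_t\ge c\,T\theta^{k-1}.$$
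So $T_k$ is finite and at most $C\theta^{-(k-1)}$. ∎

### A.5 Proof of Theorem 4

Let $V$ solve (2) with the stated $\mathsf M$. Its values lie in $[0,B]$. Take its Gibbs policy and
$$\hat{\mathbb P}(o|s,a)=\mathbb P(o|s,a)\,e^{(V(s,a,o)-V(s,a))/\kappa}.$$
Then (3) telescopes to $u-V(s_1)$. By Lemma B.1, the minimizers are exactly the pairs $(\pi,\hat{\mathbb P})$ for which (3) equals $u-z$ for a constant $z$.

For any such pair, let $W(v)$ be $z$ plus the terms of (3) accumulated on the way to $v$. Then $W=u$ on trajectories. The normalizations of $\pi$ and $\hat{\mathbb P}$ say that $W$ solves (2). So $W=V$, which proves uniqueness.

*Part 1.* All expectations follow $\pi^\kappa$ and the true tool. Put
$$\beta(s,a)=V(s,a)-\mathbb E_oV(s,a,o)\ge0,\qquad F(y)=\kappa e^{y/\kappa}-y.$$
The function $F$ is convex and nondecreasing on $[0,B]$. An observation step raises the mean of $F(V)$ by exactly $\beta$. An action step raises the mean of $V$ by $\eta\,\mathrm{KL}(\pi^\kappa(\cdot|s)\|\pi_{\rm ref}(\cdot|s))\ge0$, so it does not lower the mean of $F(V)$. From any node, therefore,
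$$\mathbb E\sum\beta\le F(B)-F(0)\le D:=B^2/\kappa.$$

By telescoping, the regularized value of $\pi^\kappa$ from a node $v$ is $V(v)-\mathbb E\sum\beta$. Hence $V^*\ge V-D$. Jensen's inequality and backward induction give $V^*\le V$. So $Y=(V-V^*)/\eta$ lies in $[0,D/\eta]$, vanishes on trajectories, and satisfies
$$\log\frac{\pi^\kappa(a|s)}{\pi^*(a|s)}=Y(s,a)-Y(s).$$

Let $g(y)=y+e^{-y}-1$, which is convex and nonnegative, with $0\le g'(y)\le y$ for $y\ge0$. An action step preserves the mean of $e^{-Y}$. It therefore raises the mean of $g(Y)$ by $\mathrm{KL}(\pi^\kappa(\cdot|s)\|\pi^*(\cdot|s))$. An observation step lowers the mean of $Y$ by $\beta/\eta$, so it lowers the mean of $g(Y)$ by at most $D\beta/\eta^2$. Summing over the steps gives
$$\mathrm{KL}(d^{\pi^\kappa}\|d^{\pi^*})\le D^2/\eta^2.$$

For every $\pi$, telescoping $V^*$ gives $\mathbb E_\pi[u-r_{\pi^*}]=V^*(s_1)$. Thus $J(\pi^*)-J(\pi)=\eta\,\mathrm{KL}(d^\pi\|d^{\pi^*})$, and part 1 follows.

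*Part 2.* Let $V_t$ solve (2) with reference $\pi_t$, and put $U_t(v)=\kappa\log\mathbb E_{\pi_t}[e^{u/\kappa}\mid v]$. We show by backward induction that $U_t\le V_t\le U_{t+1}$. All three agree on trajectories and use the same monotone backup over observations. At a state $s$, the power mean inequality and $\eta\le\kappa$ give $U_t(s)\le V_t(s)$. Also
$$V_t(s)\le\mathbb E_{a\sim\pi_{t+1}}V_t(s,a)\le\mathbb E_{a\sim\pi_{t+1}}U_{t+1}(s,a)\le U_{t+1}(s).$$

So $V_t$ increases to a limit $V_\infty\le B$. Moreover,
$$\pi_T(a|s)=\pi_0(a|s)\exp\Big(\frac1\eta\sum_{t<T}\big(V_t(s,a)-V_t(s)\big)\Big).$$
These probabilities sum to one, which forces $V_\infty(s)=\max_aV_\infty(s,a)$. The probability of every action that does not attain this maximum decays geometrically.

It follows that $e^{V_\infty/\kappa}$ solves the Bellman optimality equations for the utility $e^{u/\kappa}$. Up to a summable total variation error, $d_t$ is a mixture of laws of deterministic policies that maximize $\mathbb E\,e^{u/\kappa}$.

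Jensen's inequality and Hoeffding's lemma give, for every policy,
$$\mathbb Eu\le\kappa\log\mathbb E\,e^{u/\kappa}\le\mathbb Eu+\frac{B^2}{8\kappa}.$$
Each of those deterministic policies thus has gap at most $B^2/(8\kappa)$, and gap zero if this is below $g_{\min}$. Its gap is also zero if $u$ takes two values, since $e^{u/\kappa}$ is then an increasing affine function of $u$. ∎

## Appendix B. Technical Lemmas

Lemmas B.1–B.3 concern the logistic loss. We write $f=r_\pi-u$ and $c_B=\sigma'(B+1)$.

**Lemma B.1 (Excess loss).** *For any implicit reward,*
$$\tfrac12c_B\,\mathbb E\min\{|\Delta f|^2,|\Delta f|\}\le\mathcal E\le\mathbb E|\Delta f|.$$

*Proof.* The integrand of (1) has derivative $\sigma(\Delta r_\pi)-\sigma(\Delta u)$ with respect to $\Delta r_\pi$. Hence
$$\mathcal E=\mathbb E\int_0^{\Delta f}\big(\sigma(\Delta u+y)-\sigma(\Delta u)\big)\,dy.$$
Since $|\Delta u|\le B$, this integrand has the sign of $y$ and magnitude between $c_B\min\{1,|y|\}$ and $1$. ∎

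**Lemma B.2 (Rare answers allow a close fit).** *If $\mu=d^{\pi_{\rm ref}}$ and $\varepsilon$ is as in Section 2.1, then*
$$\min_\pi\mathcal E(\pi)\le2B\varepsilon+2\eta\varepsilon\log\Big(1+\frac B{\eta\varepsilon}\Big).$$

*Proof.* Keep $\pi_{\rm ref}$ before the last step. At a final state $s$, let $a_s$ be a rarest answer, with probability $\varepsilon_s$. Give every other answer $a$ probability $\pi_{\rm ref}(a|s)e^{(u(s,a)-B)/\eta}$. Give the remainder, which lies in $[\varepsilon_s,\varepsilon_s+B/\eta]$, to $a_s$.

Then $f+B$ vanishes except at the trajectories $(s,a_s)$, where it lies between $0$ and $B+\eta\log(1+B/(\eta\varepsilon_s))$. Lemma B.1 gives $\mathcal E\le2\,\mathbb E_\mu[f+B]$. The claim follows from Jensen's inequality, since $y\mapsto y\log(1+B/(\eta y))$ is concave. ∎

**Lemma B.3 (Stationarity).** *We have $G(s_1)=0$. At a stationary point of full support, $G(s,a)=\pi(a|s)G(s)$ for all $s,a$. For any constant $z$, the function $\delta=\min\{1,|f-z|\}$ satisfies*
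$$|\rho|\le\delta+\mathbb E_\mu\delta,\qquad\operatorname{sgn}(f-z)\,\rho\ge c_B\,\delta-\mathbb E_\mu\delta.\tag{9}$$

*Proof.* The first claim follows from antisymmetry in $(\tau,\tau')$. The derivative of $\mathcal L$ with respect to $r_\pi(\tau)$ is $2\mu(\tau)\rho(\tau)$. Its derivative with respect to the logit of $a$ at $s$ is therefore $2\eta\big(G(s,a)-\pi(a|s)G(s)\big)$, which gives the second claim.

For (9), write $\Delta r_\pi=\Delta u+(f(\tau)-z)-(f(\tau')-z)$. Dropping the last bracket changes $\sigma(\Delta r_\pi)$ by at most $\delta(\tau')$. The remaining difference $\sigma(\Delta u+f(\tau)-z)-\sigma(\Delta u)$ has the sign of $f(\tau)-z$ and magnitude between $c_B\delta(\tau)$ and $\delta(\tau)$. ∎

**Lemma B.4 (Distance to the optimum).** *If the optimal law is unique, then it is the law of a deterministic policy, and $\mathrm{TV}(d^\pi,d^{\rm opt})\le\operatorname{gap}(\pi)/g_{\min}$.*

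*Proof.* No state is visited twice. Drawing an action independently at every state in advance therefore expresses $d^\pi$ as a mixture of laws of deterministic policies. Each component either equals $d^{\rm opt}$ or has gap at least $g_{\min}$. ∎
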